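\documentclass[a4paper,12pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{ex}[lemma]{Example}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\uge}{\sqsupseteq}
\newcommand{\ule}{\sqsubseteq}
\newcommand{\TV}{\operatorname{TV}}

\title{How far the Blackwell relation is\\ from defining a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The Blackwell order on channels with three or more inputs is not a lattice.  We measure this failure by
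  deficiencies.  For a fixed prior on $n\ge64$ states, the best approximate meet or join of two channels has
  worst-case total error $1-\Theta(n^{-1/3})$, where $1$ is the trivial bound.  For interpolation between two pairs of
  channels the worst case is exactly $1-n^{-1/3}$ when $n$ is a cube.  If the prior may vary and the state space may
  be arbitrarily large, then lotteries are worst-case optimal for every finite pattern of upper and lower bounds, in
  the Blackwell order, the zonotope order and all $k$-decision orders.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In 2014 Bertschinger and Rauh showed that Blackwell's order~\cite{Blackwell} on information channels is not a lattice
once the source has more than two states~\cite{BR}.  Thus there need not be a channel that carries exactly the
information common to two given channels, nor one that carries exactly their union.  For an agent who tolerates a
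small loss of reward this might not matter, since some channel could still be \emph{almost} a greatest lower bound or
\emph{almost} a least upper bound.  We determine how large the unavoidable loss can be.  In the worst case, essentially
nothing is better than to pick one of the given channels.  We first make this statement precise.

All state spaces, output spaces and action sets are finite.  Let $K(\Xcal)$ be the set of channels, that is, of row
stochastic matrices, with domain~$\Xcal$.  A \emph{decision problem} $(p,\Acal,u)$ consists of a prior~$p$ on~$\Xcal$,
a set of actions $\Acal$ and a reward function~$u$, which we always normalize to $u:\Xcal\times\Acal\to[0,1]$.  An
agent who sees the output of $\kappa$ and acts optimally earns
\begin{equation*}
  R(\kappa,p,u)=\sum_{y}\max_{a\in\Acal}\sum_{x}p(x)\kappa(x;y)u(x,a).
\end{equation*}
Write $\kappa\uge\mu$ if $\mu=\kappa\lambda$ for a stochastic matrix~$\lambda$.  By Blackwell's theorem this holds if
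and only if $R(\kappa,p,u)\ge R(\mu,p,u)$ for all decision problems.  Restricting to $|\Acal|\le k$ gives the
\emph{$k$-decision order}, and the case $k=2$ is the \emph{zonotope order} of~\cite{BR}.  The channel $\bot$ with
constant output is a least element, and the identity channel $\top$ is a greatest element.

As in~\cite{BR}, channels can be compared for a given source or for all sources.  Each comparison has a standard
quantitative version~\cite{LeCam,Torgersen}.
\begin{defn}
  For $\kappa,\mu\in K(\Xcal)$, a prior $p$ and $2\le k\le\infty$, the \emph{deficiencies} of $\kappa$ with respect to
  $\mu$ are
  \begin{align*}
    \delta^{p}(\kappa,\mu)&=\sup_{\Acal,u}\big(R(\mu,p,u)-R(\kappa,p,u)\big),\\
    \delta_{k}(\kappa,\mu)&=\sup_{p}\ \sup_{|\Acal|\le k,\,u}\big(R(\mu,p,u)-R(\kappa,p,u)\big).
  \end{align*}
\end{defn}
Here $\delta_{\infty}=\sup_{p}\delta^{p}$ is Le Cam's deficiency.  All deficiencies lie in $[0,1]$ and vanish if
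$\kappa\uge\mu$.  They decrease in the first argument and increase in the second.  A uniformly random action earns at
least a fraction $1/k$ of what a fully informed agent earns, and so $\delta_{k}\le1-1/k$, where $1/\infty=0$.  Le Cam's
randomization criterion~\cite{LeCam,Torgersen} states that
\begin{equation}
  \label{eq:rand}
  \delta^{p}(\kappa,\mu)=\min_{\lambda}\sum_{x}p(x)\,\TV\big((\kappa\lambda)(x;\cdot),\,\mu(x;\cdot)\big),
\end{equation}
where $\lambda$ ranges over stochastic matrices and $\TV$ is half the $\ell_{1}$-distance.

\begin{defn}
  \label{def:defects}
  Let $\delta$ be one of these deficiencies.  The \emph{meet defect} of $\kappa_{1},\kappa_{2}$ and the \emph{join
    defect} of $\mu_{1},\mu_{2}$ are
  \begin{align*}
    D_{\wedge}&=\inf_{\nu}\Big[\delta(\kappa_{1},\nu)+\delta(\kappa_{2},\nu)
                +\sup_{\mu\ule\kappa_{1},\kappa_{2}}\delta(\nu,\mu)\Big],\\
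    D_{\vee}&=\inf_{\nu}\Big[\delta(\nu,\mu_{1})+\delta(\nu,\mu_{2})
              +\sup_{\kappa\uge\mu_{1},\mu_{2}}\delta(\kappa,\nu)\Big].
  \end{align*}
  If $\kappa_{i}\uge\mu_{j}$ for all $i,j\in\{1,2\}$, the \emph{interpolation defect} of the four channels is
  \begin{equation*}
    D_{\bowtie}=\inf_{\nu}\big[\delta(\kappa_{1},\nu)+\delta(\kappa_{2},\nu)
    +\delta(\nu,\mu_{1})+\delta(\nu,\mu_{2})\big].
  \end{equation*}
  In all three cases $\nu$ ranges over the whole of~$K(\Xcal)$.
\end{defn}
In a lattice all defects vanish.  On the other hand, if $\nu$ is one of the given channels, then only one term can be
non-zero.  Hence every defect is at most~$1$, and at most $1-1/k$ for $\delta=\delta_{k}$.  Our first result says by how
much the bound $1$ can be improved.

Let $\Delta_{\wedge}(n),\Delta_{\vee}(n),\Delta_{\bowtie}(n)$ be the suprema of the three defects for
$\delta=\delta^{p}$, over all $\Xcal$ with $|\Xcal|\le n$, all priors $p$ and all admissible channels.  Define
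$\Delta^{\infty}_{\bowtie}(n)$ in the same way with $\delta=\delta_{\infty}$.
\begin{thm}
  \label{thm:rate}
  Let $n\ge64$, and let $q$ be the largest prime power with $q^{3}\le n$.  Then
  \begin{enumerate}
  \item $1-1/\lfloor n^{1/3}\rfloor\le\Delta_{\bowtie}(n)\le1-n^{-1/3}$;
  \item $1-3/q\le\Delta_{\wedge}(n)\le1-n^{-1/3}$ and $1-2/q\le\Delta_{\vee}(n)\le1-n^{-1/3}$;
  \item $1-1/\lfloor n^{1/3}\rfloor\le\Delta^{\infty}_{\bowtie}(n)\le1-1/(n^{1/3}+9)$.
  \end{enumerate}
\end{thm}
Statement~1) is an equality when $n$ is a cube.  Since $q>n^{1/3}/2$, both quantities in~2) are $1-\Theta(n^{-1/3})$.
By~3), $\Delta^{\infty}_{\bowtie}(n)=1-n^{-1/3}+O(n^{-2/3})$.

One may prescribe other patterns of upper and lower bounds, weight the errors differently, or use a $k$-decision order.
Our second result covers all these variants, without control of the number of states.  Let $Q$ be a finite partially
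ordered set, and let $\hat Q$ be $Q$ with a new least element $\hat0$ and a new greatest element~$\hat1$.  A family
$(\kappa_{a})_{a\in Q}$ of channels is \emph{monotone} if $a\ge b$ implies $\kappa_{a}\uge\kappa_{b}$.  Put
$\kappa_{\hat0}=\bot$ and $\kappa_{\hat1}=\top$.  A random element $\xi$ of $\hat Q$ defines a \emph{lottery}~$\nu$: it
draws $\xi$ independently of the input and reports $\xi$ together with an output of~$\kappa_{\xi}$.  Since
$R(\nu,p,u)=\Eb R(\kappa_{\xi},p,u)$, for every monotone family the lottery satisfies
\begin{equation}
  \label{eq:lottery}
  \delta_{k}(\nu,\kappa_{a})\le(1-\tfrac1k)\Pr(\xi\not\ge a)
  \quad\text{ and }\quad
  \delta_{k}(\kappa_{a},\nu)\le(1-\tfrac1k)\Pr(\xi\not\le a).
\end{equation}
For a suitable family, no channel does noticeably better.
\begin{thm}
  \label{thm:poset}
  For every finite partially ordered set $Q$ and every $\tau>0$ there are a finite set $\Xcal$ and a monotone family
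  $(\kappa_{a})_{a\in Q}$ in $K(\Xcal)$ with the following property.  For every $\nu\in K(\Xcal)$ there is a random
  element $\xi$ of $\hat Q$ such that, for all $a\in Q$ and all $2\le k\le\infty$,
  \begin{equation*}
    \delta_{k}(\nu,\kappa_{a})\ge(1-\tfrac1k)\Pr(\xi\not\ge a)-\tau
    \quad\text{ and }\quad
    \delta_{k}(\kappa_{a},\nu)\ge(1-\tfrac1k)\Pr(\xi\not\le a)-\tau.
  \end{equation*}
\end{thm}
\begin{cor}
  \label{cor:constants}
  Let $2\le k\le\infty$, and take suprema over all finite state spaces.
  \begin{enumerate}
  \item For $\delta=\delta_{k}$, each of $D_{\wedge},D_{\vee},D_{\bowtie}$ has supremum $1-1/k$.
  \item Let $r,s\ge2$.  Over all $\kappa_{1},\dots,\kappa_{r},\mu_{1},\dots,\mu_{s}$ with $\kappa_{i}\uge\mu_{j}$ for
    all $i,j$,
    \begin{equation*}
      \sup\ \inf_{\nu}\ \max_{i,j}\big\{\delta_{k}(\kappa_{i},\nu),\,\delta_{k}(\nu,\mu_{j})\big\}
      =\Big(1-\frac1k\Big)\Big(\frac{r}{r-1}+\frac{s}{s-1}\Big)^{-1}.
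    \end{equation*}
  \end{enumerate}
\end{cor}

The plan is as follows.  Section~\ref{sec:chains} derives the upper bounds of Theorem~\ref{thm:rate} from an inequality
for chains of channels, and Section~\ref{sec:cube} gives the examples that prove the lower bounds.
Section~\ref{sec:zonotope} shows that for the zonotope order the largest possible interpolation defect is attained
with only eight states.  Section~\ref{sec:k} compares an arbitrary channel with erasure channels by means of
$k$-decision problems.  Theorem~\ref{thm:poset} and its corollary are proved in Section~\ref{sec:general}.

The closest earlier result is the theorem of~\cite{BR}.  Müller and Scarsini~\cite{MS} study the lattice property for
stochastic orders, and show in particular that it fails for the multivariate convex order.  These results are
qualitative, and we know of no earlier estimate of the defects.  In information decomposition,
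Kolchinsky~\cite{Kolchinsky} replaces the missing meet and join by optimizing mutual information over all lower or
upper bounds, while Banerjee et al.~\cite{BOJR} use deficiencies with a fixed prior to quantify unique information.
Several of our tools are borrowed.  Example~\ref{ex:square} has the pattern of the CHSH inequality~\cite{CHSH}.  Points
and lines over a finite field are a familiar source of common information that cannot be extracted~\cite{CMRSV}.
Section~\ref{sec:k} uses the secret sharing scheme of~\cite{BL} and a variant of the leftover hash lemma~\cite{ILL};
secret sharing was brought into the study of shared information in~\cite{Rauh}.

\section{Chains of channels}
\label{sec:chains}

In this section $n\ge64$, $|\Xcal|\le n$ and $\theta=n^{-1/3}\le\frac14$.  A defect close to $1$ requires a chain of
three steps from $\bot$ to $\top$, each with deficiency close to~$1$.  This is where the exponent $\frac13$ comes from.
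\begin{lemma}
  \label{lem:chain}
  If $\kappa\uge\mu$, then for every prior $p$
  \begin{equation*}
    \delta^{p}(\bot,\mu)+\delta^{p}(\mu,\kappa)+\delta^{p}(\kappa,\top)\le3(1-\theta).
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $X$ have distribution $p$, and realize the outputs of $\top,\kappa,\mu,\bot$ as a Markov chain
  $X=Y_{3}\to Y_{2}\to Y_{1}\to Y_{0}$.  Write $\pi_{i}(x|y)=\Pr(X=x\mid Y_{i}=y)$, and put
  \begin{equation*}
    r_{i}=\frac{\pi_{i-1}(X|Y_{i-1})}{\pi_{i}(X|Y_{i})}\qquad(i=1,2,3).
  \end{equation*}
  An agent who sees $Y_{i-1}$ can draw $Y_{i}'$ from the conditional distribution of $Y_{i}$ given $Y_{i-1}$, and then
  act as if she had seen~$Y_{i}$.  Let $\rho$ be the distribution of $(Y_{i-1},Y_{i})$.  The triples
  $(X,Y_{i-1},Y_{i})$ and $(X,Y_{i-1},Y'_{i})$ take the value $(x,z,y)$ with probabilities $\rho(z,y)\pi_{i}(x|y)$ and
  $\rho(z,y)\pi_{i-1}(x|z)$, respectively.  Their total variation distance is therefore $1-\Eb\min\{1,r_{i}\}$, and
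  this bounds the $i$th deficiency in the statement.

  The product $r_{1}r_{2}r_{3}$ equals $p(X)$.  Either some $r_{i}$ exceeds~$1$, or the inequality of arithmetic and
  geometric means applies to the three minima.  In both cases
  \begin{equation*}
    \sum_{i=1}^{3}\min\{1,r_{i}\}\ge\min\{1,3p(X)^{1/3}\}.
  \end{equation*}
  For $t\ge0$ we have $t\ge4\theta t$ and, by the same inequality of means, $3t^{4/3}+\theta^{4}\ge4\theta t$.  Hence
  \begin{equation*}
    \Eb\min\{1,3p(X)^{1/3}\}=\sum_{x}\min\{p(x),3p(x)^{4/3}\}\ge4\theta-n\theta^{4}=3\theta.\qedhere
  \end{equation*}
\end{proof}

\begin{prop}
  \label{prop:upper}
  For $\delta=\delta^{p}$, each of $D_{\bowtie},D_{\wedge},D_{\vee}$ is at most $1-\theta$.  For $D_{\bowtie}$, this
  bound is achieved by taking for $\nu$ one of the four given channels.
\end{prop}
\begin{proof}
  In the interpolation problem, the choices $\nu=\mu_{2},\mu_{1},\kappa_{2}$ have total errors
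  \begin{equation*}
    \delta(\mu_{2},\mu_{1})\le\delta(\bot,\mu_{1}),\quad
    \delta(\mu_{1},\mu_{2})\le\delta(\mu_{1},\kappa_{1}),\quad
    \delta(\kappa_{1},\kappa_{2})\le\delta(\kappa_{1},\top).
  \end{equation*}
  By Lemma~\ref{lem:chain}, one of them is at most $1-\theta$.

  For the meet, let $\mu\ule\kappa_{1},\kappa_{2}$.  The choices $\nu=\mu$ and $\nu=\kappa_{2}$ give
  $D_{\wedge}\le\delta(\mu,\kappa_{1})$ and $D_{\wedge}\le\delta(\kappa_{1},\top)$.  Thus
  $\delta(\bot,\mu)+2D_{\wedge}\le3(1-\theta)$ for every such~$\mu$.  The choice $\nu=\bot$ gives
  $D_{\wedge}\le\sup_{\mu}\delta(\bot,\mu)$, and so $3D_{\wedge}\le3(1-\theta)$.

  For the join, let $\kappa\uge\mu_{1},\mu_{2}$.  The choices $\nu=\mu_{2}$ and $\nu=\mu_{1}$ give
  $D_{\vee}\le\delta(\bot,\mu_{1})$ and $D_{\vee}\le\delta(\mu_{1},\kappa)$.  Thus
  $2D_{\vee}+\delta(\kappa,\top)\le3(1-\theta)$ for every such~$\kappa$.  The choice $\nu=\top$ gives
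  $D_{\vee}\le\sup_{\kappa}\delta(\kappa,\top)$, and the claim follows.
\end{proof}

With Le Cam's deficiency, each of the four errors may be measured with its own prior.  However, a lottery whose weights
depend on the state profits from any disagreement between these priors.
\begin{prop}
  \label{prop:upper-LeCam}
  For $\delta=\delta_{\infty}$ we have $D_{\bowtie}\le1-1/(n^{1/3}+9)$.
\end{prop}
\begin{proof}
  Number the requirements $\kappa_{1}\uge\nu$, $\kappa_{2}\uge\nu$, $\nu\uge\mu_{1}$, $\nu\uge\mu_{2}$ by
  $c=1,\dots,4$.  Given $\nu$ and a matrix $\lambda_{c}$ for each requirement, let $e_{c}(x)$ be the resulting total
  variation error at the state~$x$, as in~\eqref{eq:rand}.  Then $D_{\bowtie}\le\sum_{c}\max_{x}e_{c}(x)$.  The arrays
  that dominate some such $(e_{c}(x))$ entrywise form a convex set, as one sees by taking a lottery between two
  choices of~$\nu$.  By the minimax theorem, it suffices to find, for any four priors $p_{1},\dots,p_{4}$, a choice for
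  which
  \begin{equation*}
    e:=\sum_{c,x}p_{c}(x)e_{c}(x)\le1-\frac{\theta}{1+9\theta}.
  \end{equation*}
  Let $d=\sum_{x}\max_{c}p_{c}(x)-1$.  Put
  $(\rho_{1},\rho_{2},\rho_{3},\rho_{4})=(\kappa_{2},\kappa_{1},\mu_{2},\mu_{1})$, so that $\nu=\rho_{c}$ meets every
  requirement other than~$c$ exactly.

  Suppose first that $d\ge3\theta/(1+9\theta)$.  Let $c(x)$ be an index that maximizes $p_{c}(x)$.  On input~$x$, let
  $\nu$ draw $b\neq c(x)$ uniformly and report $b$ together with an output of~$\rho_{b}$.  For $c\in\{1,2\}$, let
  $\lambda_{c}$ draw $b\neq c$ uniformly and simulate $\rho_{b}$ from~$\kappa_{c}$.  For $c\in\{3,4\}$, let
  $\lambda_{c}$ simulate $\mu_{c-2}$ from $\rho_{b}$ whenever the reported $b$ differs from~$c$.  In all cases
  $e_{c}(x)\le\frac13$, and $e_{c(x)}(x)=0$.  Hence $e\le\frac13(4-(1+d))=1-d/3$, as required.

  Now suppose that $d<3\theta/(1+9\theta)$.  Since $\min_{c}p_{c}\ge\sum_{c}p_{c}-3\max_{c}p_{c}$,
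  \begin{equation*}
    m:=\sum_{x}\min_{c}p_{c}(x)\ge1-3d>\frac1{1+9\theta}.
  \end{equation*}
  Apply Proposition~\ref{prop:upper} and~\eqref{eq:rand} to the prior $p=\frac1m\min_{c}p_{c}$.  They give a choice
  $\nu=\rho_{c}$ with $\sum_{x}p(x)e_{c}(x)\le1-\theta$ and $e_{c'}=0$ for $c'\ne c$.  As $p_{c}\ge mp$ and
  $e_{c}\le1$, we obtain $e\le1-m\theta$, as required.
\end{proof}

\section[The case of a cube]{The case $|\Xcal|=q^{3}$.}
\label{sec:cube}

In this section $X$ is uniformly distributed and $\delta=\delta^{p}$ for the uniform prior~$p$.  We write $W$ for the
output of an arbitrary channel $\nu$ on input~$X$.  The three proofs share one idea.  If $\nu$ almost dominates the
lower channels, then several guesses about $X$ can be computed from~$W$.  Together these guesses form a single action
in a new decision problem, in which an upper channel performs badly.

\begin{ex}
  \label{ex:square}
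  Let $q\ge2$ be an integer, and let
  \begin{equation*}
    \Xcal=\{(a_{0},a_{1},b_{0},b_{1})\in\Zb_{q}^{4}: a_{0}+a_{1}+b_{0}+b_{1}=0\}.
  \end{equation*}
  Any three coordinates of $X$ are independent and uniform.  Each of the following channels draws $l\in\{0,1\}$
  uniformly and then reports the indicated tuple:
  \begin{equation*}
    \mu_{1}:(l,a_{l}),\qquad\mu_{2}:(l,b_{l}),\qquad
    \kappa_{1}:(l,a_{l},b_{l}),\qquad\kappa_{2}:(l,a_{l},b_{1-l}).
  \end{equation*}
  Then $\kappa_{i}\uge\mu_{j}$ for all $i,j$.
\end{ex}
\begin{prop}
  \label{prop:square}
  In Example~\ref{ex:square}, $D_{\bowtie}\ge1-1/q$.
\end{prop}
\begin{proof}
  Let $\varepsilon_{i}=\delta(\kappa_{i},\nu)$ and $\eta_{j}=\delta(\nu,\mu_{j})$.  Consider the task of naming an
  index $i$ and the value of~$a_{i}$.  With $\mu_{1}$ it is always solved.  Hence there is a function $(I,\alpha)$ of
  $W$ with $\Pr(a_{I}=\alpha)\ge1-\eta_{1}$.  Likewise there is a function $(J,\beta)$ of $W$ with
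  $\Pr(b_{J}=\beta)\ge1-\eta_{2}$.  The event $E$ that both guesses are right has probability at least
  $1-\eta_{1}-\eta_{2}$.

  Now let an action consist of indices $i,j$ and guesses for $a_{i}$ and~$b_{j}$.  If $i=j$, the reward is $1/q$.  If
  $i\neq j$, the reward is $1$ when both guesses are right and $0$ otherwise.  For $i\ne j$, every output of
  $\kappa_{1}$ leaves one of $a_{i},b_{j}$ uniformly distributed.  So $\kappa_{1}$ earns at most $1/q$, and therefore
  \begin{equation*}
    \Pr(E,\,I\neq J)+\tfrac1q\Pr(I=J)\le\tfrac1q+\varepsilon_{1}.
  \end{equation*}
  Exchanging the cases $i=j$ and $i\neq j$ and using $\kappa_{2}$ gives
  \begin{equation*}
    \Pr(E,\,I=J)+\tfrac1q\Pr(I\neq J)\le\tfrac1q+\varepsilon_{2}.
  \end{equation*}
  Adding these inequalities yields $1-\eta_{1}-\eta_{2}\le\Pr(E)\le1/q+\varepsilon_{1}+\varepsilon_{2}$.
\end{proof}

For the meet and the join we need many bounds on one side.  Let $q$ be a prime power, and let $\Xcal$ be the set of
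the $q^{3}$ affine functions $\Fb_{q}^{2}\to\Fb_{q}$.  A channel \emph{reveals} a random point or line if it reports
this point or line together with the restriction of $X$ to it.  Given the restriction of $X$ to a line, its value at
any point off the line is uniformly distributed.
\begin{prop}
  \label{prop:meet}
  Let $\kappa_{1}$ reveal a uniformly random vertical line, and let $\kappa_{2}$ reveal a uniformly random horizontal
  line.  Then $D_{\wedge}\ge1-3/q$.
\end{prop}
\begin{proof}
  Let $\varepsilon_{i}=\delta(\kappa_{i},\nu)$, and let $\eta$ be the supremum of $\delta(\nu,\mu)$ over all common
  lower bounds~$\mu$.  For $t\in\Fb_{q}$, let $\mu_{t}$ reveal a uniformly random point of the diagonal
  $\{(a,a+t):a\in\Fb_{q}\}$.  A random vertical or horizontal line meets this diagonal in a uniformly random point, so
  $\mu_{t}$ is a common lower bound.  Hence one can compute from $W$ a point $P_{t}$ on the $t$th diagonal and a guess
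  $\alpha_{t}$ with $\Pr(X(P_{t})=\alpha_{t})\ge1-\eta$.

  Take all tuples $(P_{t},\alpha_{t})_{t\in\Fb_{q}}$ of this form as actions.  A state $x$ and an action determine the
  set $C=\{P_{t}:x(P_{t})=\alpha_{t}\}$.  The diagonals are disjoint, so the action computed from $W$ has
  $\Eb|C|\ge q(1-\eta)$.  Define two reward functions
  \begin{equation*}
    u_{1}=\frac1q\min_{\ell\text{ vertical}}|C\setminus\ell|,\qquad
    u_{2}=\frac1q\min_{\ell\text{ horizontal}}|C\setminus\ell|.
  \end{equation*}
  For an agent who uses $\kappa_{i}$, each of the at most $q$ guesses off the revealed line is right with
  probability~$1/q$.  Thus $R(\kappa_{i},p,u_{i})\le1/q$, and $R(\nu,p,u_{i})\le1/q+\varepsilon_{i}$.  A vertical and a
  horizontal line share only one point, whence $|C|\le1+qu_{1}+qu_{2}$.  Taking expectations for the action computed
  from $W$ gives $1-\eta\le3/q+\varepsilon_{1}+\varepsilon_{2}$.
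\end{proof}
In particular, \emph{every} common lower bound of these two channels has deficiency at least $1-3/q$ with respect to
one of the common lower bounds~$\mu_{t}$.

\begin{prop}
  \label{prop:join}
  Let $\mu_{1}$ reveal a uniformly random point of $\{0\}\times\Fb_{q}$, and let $\mu_{2}$ reveal a uniformly random
  point of $\{1\}\times\Fb_{q}$.  Then $D_{\vee}\ge(1-1/q)^{2}$.
\end{prop}
\begin{proof}
  Let $\eta_{j}=\delta(\nu,\mu_{j})$, and let $\varepsilon$ be the supremum of $\delta(\kappa,\nu)$ over all common
  upper bounds~$\kappa$.  From $W$ one can compute points $(0,I)$ and $(1,J)$ and guesses for the values of $X$ there,
  such that the event $E$ that both are right has probability at least $1-\eta_{1}-\eta_{2}$.

  For $t\in\Fb_{q}$, the channel $\kappa_{t}$ that reveals a uniformly random line of slope $t$ is a common upper
  bound.  Let an action consist of points $(0,i),(1,j)$ and guesses for the two values.  If $j-i=t$, the reward is
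  $1/q$.  Otherwise it is $1$ when both guesses are right and $0$ when they are not.  If $j-i\neq t$, one of the two
  points is off the revealed line, so $\kappa_{t}$ earns at most~$1/q$.  Therefore
  \begin{equation*}
    \Pr(E,\,J-I\neq t)+\tfrac1q\Pr(J-I=t)\le\tfrac1q+\varepsilon.
  \end{equation*}
  Averaging over $t$ gives $\varepsilon\ge(1-1/q)(\Pr(E)-1/q)\ge(1-1/q)^{2}-\eta_{1}-\eta_{2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
  The upper bounds are Propositions~\ref{prop:upper} and~\ref{prop:upper-LeCam}.  The lower bounds in 1) and~3) follow
  from Proposition~\ref{prop:square}, applied with $\lfloor n^{1/3}\rfloor$ in place of~$q$, and from
  $\delta_{\infty}\ge\delta^{p}$.  Those in~2) follow from Propositions~\ref{prop:meet} and~\ref{prop:join}.
\end{proof}
\begin{rem}
  Propositions~\ref{prop:meet} and~\ref{prop:join} hold a fortiori for $\delta_{\infty}$.  The matching upper bounds for
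  meets and joins are proved here only for a fixed prior.
\end{rem}

\section{The zonotope order}
\label{sec:zonotope}

Let $Z_{\kappa}$ be the zonotope of $\kappa$, that is, the image of the unit cube under~$\kappa$.  In a problem with
$\Acal=\{0,1\}$, the difference $R(\mu,p,u)-R(\kappa,p,u)$ is the difference of the support functions of $Z_{\mu}$ and
$Z_{\kappa}$ at the vector with entries $p(x)(u(x,1)-u(x,0))$.  These vectors fill the unit ball of~$\ell_{1}$, and so
\begin{equation*}
  \delta_{2}(\kappa,\mu)=\min\big\{\varepsilon\ge0: Z_{\mu}\subseteq Z_{\kappa}+[-\varepsilon,\varepsilon]^{\Xcal}\big\}.
\end{equation*}
The proof in~\cite{BR} rests on two zonotopes whose intersection is not a zonotope.  For interpolation, the strongest
possible form of this obstruction occurs already in dimension eight.
\begin{prop}
  \label{prop:eight}
  In Example~\ref{ex:square} with $q=2$ and $\delta=\delta_{2}$, we have $D_{\bowtie}=\frac12$.  This is the maximum of
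  $D_{\bowtie}$ for $\delta_{2}$ over all finite state spaces.
\end{prop}
\begin{proof}
  Since $D_{\bowtie}\le\frac12$ always holds, only the lower bound is needed.  Let $X$ be uniform, let $W$ be the output
  of~$\nu$, and put $N_{\nu}(f)=\Eb\,|\Eb[f(X)\mid W]|$.  If $\Eb|f(X)|=1$, then the problem of guessing the sign of $f$
  under the prior $|f|/8$ has value $\frac12(1+N_{\nu}(f))$.  Hence $N_{\mu}(f)-N_{\kappa}(f)\le2\delta_{2}(\kappa,\mu)$
  for all such $f$ and all $\kappa,\mu$.

  Let $A_{i}=(-1)^{a_{i}}$ and $B_{j}=(-1)^{b_{j}}$, and write $\langle f\rangle=\Eb[f\mid W]$.  Both functions
  $f=A_{0}\pm A_{1}$ satisfy $\Eb|f|=N_{\mu_{1}}(f)=1$.  Since $\frac12(|s+t|+|s-t|)=\max\{|s|,|t|\}$, we get the first
  of the inequalities
  \begin{equation*}
    \Eb\max_{i}|\langle A_{i}\rangle|\ge1-2\delta_{2}(\nu,\mu_{1}),\qquad
    \Eb\max_{j}|\langle B_{j}\rangle|\ge1-2\delta_{2}(\nu,\mu_{2}),
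  \end{equation*}
  and the second follows in the same way.  The functions $f_{1}=A_{0}B_{1}=A_{1}B_{0}$ and
  $f_{2}=A_{0}B_{0}=A_{1}B_{1}$ satisfy $N_{\kappa_{i}}(f_{i})=0$, so that
  $\Eb|\langle f_{i}\rangle|\le2\delta_{2}(\kappa_{i},\nu)$.  Finally, $(1\pm A_{i})(1\pm B_{j})\ge0$ for all choices of
  signs, and therefore
  \begin{equation*}
    |\langle A_{i}\rangle|+|\langle B_{j}\rangle|\le1+|\langle A_{i}B_{j}\rangle|
    \le1+|\langle f_{1}\rangle|+|\langle f_{2}\rangle|.
  \end{equation*}
  Maximizing over $i,j$ and taking expectations shows that the four deficiencies add up to at least~$\frac12$.
\end{proof}

\section[k-decision problems]{$k$-decision problems.}
\label{sec:k}

The decision problems in Section~\ref{sec:cube} have many actions.  To work with only $k$ actions, we hide a secret
from $\Zb_{k}$ behind the coordinates of the state.

Let $V$ be a finite set, $N=|V|$ and $[q]=\{1,\dots,q\}$.  The \emph{erasure channel} on $[q]^{V}$ given by a finite
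non-empty family $(S_{g})_{g\in G}$ of subsets of $V$ draws $g$ uniformly and reports $(g,x|_{S_{g}})$.  An \emph{access
  structure} is a collection $\Ucal$ of non-empty subsets of $V$ that is closed under taking supersets.  The next result
assigns to an arbitrary channel a random set of coordinates that it effectively knows.
\begin{prop}
  \label{prop:erasure}
  For every finite $V$ and $\tau\in(0,1)$ there is an integer $q$ with the following property.  For every
  $\nu\in K([q]^{V})$ there is a random set $S\subseteq V$ such that, for every access structure~$\Ucal$, every erasure
  channel $\kappa$ with family $(S_{g})$ and every $2\le k\le\infty$:
  \begin{enumerate}
  \item If all $S_{g}$ lie in $\Ucal$, then $\delta_{k}(\nu,\kappa)\ge(1-\frac1k)\Pr(S\notin\Ucal)-\tau$.
  \item If no $S_{g}$ lies in $\Ucal$, then $\delta_{k}(\kappa,\nu)\ge(1-\frac1k)\Pr(S\in\Ucal)-\tau$.
  \end{enumerate}
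\end{prop}
Two lemmas prepare the proof.  The first allows us to give the agent side information.
\begin{lemma}
  \label{lem:side}
  Let $X,T,B$ be finite random variables, with $X\in\Xcal$ and $B\in\Zb_{k}$.  For $\kappa\in K(\Xcal)$, let
  $\beta(\kappa)$ be the largest probability of guessing $B$ from $T$ and the output of~$\kappa$, where this output is
  conditionally independent of $(T,B)$ given~$X$.  Then $\beta(\mu)-\beta(\kappa)\le\delta_{k}(\kappa,\mu)$.
\end{lemma}
\begin{proof}
  Let $p_{t}(x)=\Pr(X=x\mid T=t)$, and let $u_{t}(x,a)=\Pr(B=a\mid X=x,T=t)$ whenever $p_{t}(x)>0$.  Then
  $\beta(\kappa)=\sum_{t}\Pr(T=t)R(\kappa,p_{t},u_{t})$, and each of these decision problems has $k$ actions.
\end{proof}
The second is a leftover hash lemma for several coordinates, which may be dependent.
\begin{lemma}
  \label{lem:hash}
  Let $X$ be a random element of $[q]^{V}$, let $S\subseteq V$ be fixed, and assume that $\Pr(X_{v}=z)\le c$ for all
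  $v\notin S$ and $z\in[q]$.  Let $\Gamma$ be a finite abelian group, and let $F=(F_{v})_{v\in V}$ be independent
  uniformly random maps $[q]\to\Gamma$, independent of~$X$.  Put $\Theta_{v}=F_{v}(X_{v})$, and obtain $\Theta'$ from
  $\Theta$ by replacing the coordinates outside $S$ with fresh independent uniform elements of~$\Gamma$.  Then the
  distributions of $(F,\Theta)$ and $(F,\Theta')$ have total variation distance at most $\sqrt{c\,|\Gamma|^{N}}$.
\end{lemma}
\begin{proof}
  Fix $F$, and let $\chi=(\chi_{v})$ be a character of~$\Gamma^{V}$.  If $\chi_{v}$ is trivial for all $v\notin S$, then
  $\chi(\Theta)=\chi(\Theta')$.  Otherwise $\Eb[\chi(\Theta')\mid F]=0$.  By Cauchy--Schwarz and Parseval, the squared
  total variation distance of the conditional distributions is at most $\sum_{\chi}|\Eb[\chi(\Theta)\mid F]|^{2}$, with
  the sum over characters of the second kind.  If $X'$ is an independent copy of $X$, then such a character satisfies
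  \begin{align*}
    \Eb\,\big|\Eb[\chi(\Theta)\mid F]\big|^{2}
    &=\Eb\prod_{v}\chi_{v}\big(F_{v}(X_{v})-F_{v}(X'_{v})\big)\\
    &=\Pr(X_{v}=X'_{v}\text{ for all $v$ with }\chi_{v}\text{ non-trivial})\le c.
  \end{align*}
  There are at most $|\Gamma|^{N}$ characters, and Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erasure}]
  Let $\varepsilon=\tau/3$, $k_{0}=\lceil1/\varepsilon\rceil$ and $\gamma=k_{0}^{N2^{N}}$.  Choose positive integers
  \begin{equation*}
    L\ge2^{N}\gamma/\varepsilon^{2},\qquad M\ge NL/\varepsilon,\qquad q\ge\gamma M^{N}/\varepsilon^{2}.
  \end{equation*}
  We prove both statements for $k\le k_{0}$ with $2\varepsilon$ in place of~$\tau$.  The case $k>k_{0}$ then follows from
  $\delta_{k}\ge\delta_{k_{0}}$ and $1/k_{0}\le\varepsilon$.

  Let $X$ be uniform on $[q]^{V}$, and let $W$ be the output of~$\nu$.  Define
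  \begin{equation*}
    \Lambda_{v}(w)=\{z\in[q]:\Pr(X_{v}=z\mid W=w)>1/L\},\qquad S=\{v:X_{v}\in\Lambda_{v}(W)\}.
  \end{equation*}
  Each list $\Lambda_{v}(w)$ has fewer than $L$ elements.  The set $S$ does not depend on $k$, $\Ucal$ or~$\kappa$.

  Fix $k\le k_{0}$ and $\Ucal$.  Independently of $X$ and of the channel outputs, draw a uniform secret $B\in\Zb_{k}$
  and share it as follows.  For each $U\in\Ucal$, independently, choose $(\sigma_{v,U})_{v\in U}$ uniformly among the
  tuples in $\Zb_{k}^{U}$ with sum~$B$, and put $\sigma_{v,U}=0$ for $v\notin U$.  The share
  $\sigma_{v}=(\sigma_{v,U})_{U}$ lies in the group $\Gamma=\Zb_{k}^{\Ucal}$, and $|\Gamma|^{N}\le\gamma$.  The shares of
  a set in $\Ucal$ determine~$B$.  A set outside $\Ucal$ contains no member of~$\Ucal$, so its shares are independent
  of~$B$.  With further independent maps $F_{v}$ as in Lemma~\ref{lem:hash}, encrypt the shares with the keys
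  $\Theta_{v}=F_{v}(X_{v})$, and let
  \begin{equation*}
    T=\big(F,\,(\sigma_{v}+\Theta_{v})_{v\in V}\big).
  \end{equation*}

  To prove 1), use Lemma~\ref{lem:side} with the side information~$T$.  An agent with $\kappa$ decrypts the shares of
  $S_{g}\in\Ucal$, so $\beta(\kappa)=1$.  To bound $\beta(\nu)$, we also tell the agent the set~$S$.  Condition on $W=w$
  and $S=s$.  For $v\notin s$, the variable $X_{v}$ avoids $\Lambda_{v}(w)$, and so each of its values has conditional
  probability at most
  \begin{equation*}
    c(w,s)=\frac{1}{L\Pr(S=s\mid W=w)}.
  \end{equation*}
  Note that $\Eb\,c(W,S)\le2^{N}/L$.  Replace the keys outside $S$ with fresh uniform keys.  By Lemma~\ref{lem:hash},
  applied conditionally, this changes the joint distribution of $(B,\sigma,W,S,F,\Theta)$ by at most
  $\Eb\sqrt{\gamma\,c(W,S)}\le\varepsilon$ in total variation.  After the replacement the encrypted shares outside $S$
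  are independent noise, and the agent's observations depend on $(B,\sigma)$ only through the shares of~$S$.  On the
  event $S\notin\Ucal$ she then succeeds with probability~$1/k$.  Hence
  \begin{equation*}
    \beta(\nu)\le1-(1-\tfrac1k)\Pr(S\notin\Ucal)+\varepsilon,
  \end{equation*}
  which proves~1).

  To prove 2), take further independent uniformly random maps $H_{v}:[q]\to\Zb_{M}$, and add all $H_{v}$ and all
  \emph{tags} $H_{v}(X_{v})$ to the side information.  An agent with $\nu$ searches each list $\Lambda_{v}(W)$ for an
  element with the right tag.  The probability that some list contains an element $z\neq X_{v}$ with
  $H_{v}(z)=H_{v}(X_{v})$ is at most $NL/M\le\varepsilon$.  Outside this event she learns $S$ and $X|_{S}$.  She then
  recovers $B$ if $S\in\Ucal$, and guesses at random otherwise.  Thus
  \begin{equation*}
    \beta(\nu)\ge\tfrac1k+(1-\tfrac1k)\Pr(S\in\Ucal)-\varepsilon.
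  \end{equation*}
  Given an output $(g,X|_{S_{g}})$ of $\kappa$, the coordinates outside $S_{g}$ are uniform.  Apply
  Lemma~\ref{lem:hash} conditionally to the maps $(F_{v},H_{v})$, with the group $\Gamma\times\Zb_{M}$ and $c=1/q$.  Up
  to an error $\sqrt{\gamma M^{N}/q}\le\varepsilon$, the keys and tags outside $S_{g}$ may be replaced with fresh uniform
  ones.  As $S_{g}\notin\Ucal$, the agent's observations are then independent of~$B$.  Hence
  $\beta(\kappa)\le1/k+\varepsilon$, and 2) follows from Lemma~\ref{lem:side}.
\end{proof}

\section{The general case.}
\label{sec:general}

It remains to realize $Q$ by random sets in such a way that no set occupies a new position among them.  The inclusions
between the sets of coordinates in Example~\ref{ex:square} form a cycle of length eight, which covers the four-cycle
$\mu_{1},\kappa_{1},\mu_{2},\kappa_{2}$ twice.  For general $Q$ we use a cover without short cycles.
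\begin{lemma}
  \label{lem:cover}
  For every finite non-empty partially ordered set $Q$ there are finite sets $V$ and $G\ne\emptyset$, non-empty sets
  $S_{a,g}\subseteq V$ for $a\in Q$, $g\in G$, and a map $\varphi:2^{V}\to\hat Q$ with the following properties:
  \begin{enumerate}
  \item If $a>b$, then there is a permutation $\pi$ of $G$ with $S_{a,g}\supseteq S_{b,\pi(g)}$ for all~$g$.
  \item $S\supseteq S_{a,g}$ implies $\varphi(S)\ge a$, and $S\subseteq S_{a,g}$ implies $\varphi(S)\le a$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $h=|Q|$.  Consider the free group with one generator $t_{ab}$ for each pair $a>b$.  Free groups are residually
  finite, so it has a finite quotient $G$ in which no non-empty reduced word of length at most $4h+1$ is trivial.  On
  $V=Q\times G$, draw an arc from $(a,g)$ to $(b,gt_{ab})$ whenever $a>b$.  For $v=(a,g)$, let $S_{v}=S_{a,g}$ consist
  of $v$ and all vertices reachable from $v$ by a directed path.  Statement~1) holds with $\pi(g)=gt_{ab}$.

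  A cycle in the underlying undirected graph spells a reduced word that is trivial in~$G$, so its length exceeds
  $4h+1$.  Therefore every ball of radius $2h$ induces a tree.  Arcs descend strictly in~$Q$, so directed paths have
  fewer than $h$ arcs.

  Put $\varphi(\emptyset)=\hat0$, and put $\varphi(S)=\hat1$ if $S$ is contained in no~$S_{v}$.  In both cases 2)
  holds.  For any other $S$, the set $U=\{v:S\subseteq S_{v}\}$ is non-empty.  All sets $S_{v}$ with $v\in U$ lie in the
  ball of radius $2h$ around a fixed element of~$S$, and we work in this tree.  Let $C$ be the smallest subtree that
  contains~$S$, and for $v\in U$ let $w(v)$ be the vertex of $C$ nearest to~$v$.  A directed path from $v$ to an element
  of $S$ is the unique path between them in the tree, and so it passes through~$w(v)$.  Consequently $w(v)\in S_{v}$,
  and the tree paths from $w(v)$ to the elements of $S$ are directed.  These paths cover~$C$, whence
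  $C\subseteq S_{w(v)}$.

  For $v,v'\in U$, the vertices $w(v)$ and $w(v')$ are thus reachable from each other, and so they coincide.  Call this
  vertex~$w$, and let $\varphi(S)$ be its first coordinate.  If $S\supseteq S_{a,g}$, then $(a,g)\in S\subseteq S_{w}$,
  so $\varphi(S)\ge a$.  If $S\subseteq S_{a,g}$, then $w\in S_{a,g}$, so $\varphi(S)\le a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poset}]
  We may assume that $Q\neq\emptyset$ and $\tau<1$.  Take $V$, $S_{a,g}$ and $\varphi$ from Lemma~\ref{lem:cover}, and
  $q$ from Proposition~\ref{prop:erasure}.  Let $\Xcal=[q]^{V}$, and let $\kappa_{a}$ be the erasure channel with family
  $(S_{a,g})_{g\in G}$.  These channels form a monotone family, by statement~1) of the lemma.

  Given $\nu$, let $S$ be the random set of Proposition~\ref{prop:erasure}, and put $\xi=\varphi(S)$.  For $a\in Q$
  consider the access structures
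  \begin{equation*}
    \Ucal_{a}=\{U:U\supseteq S_{a,g}\text{ for some }g\},\qquad
    \Ucal'_{a}=\{U:U\not\subseteq S_{a,g}\text{ for all }g\}.
  \end{equation*}
  The first contains all the sets $S_{a,g}$, $g\in G$, and the second contains none of them.  By statement~2) of the
  lemma, $\xi\not\ge a$ implies $S\notin\Ucal_{a}$, and $\xi\not\le a$ implies $S\in\Ucal'_{a}$.  The two inequalities of
  the theorem now follow from the two statements of Proposition~\ref{prop:erasure}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constants}]
  Let $Q=\{a_{1},\dots,a_{r},b_{1},\dots,b_{s}\}$, with the relations $a_{i}>b_{j}$ for all $i,j$ and no others.  Every
  $\xi\in\hat Q$ satisfies
  \begin{equation*}
    \frac{|\{i:\xi\not\le a_{i}\}|}{r-1}+\frac{|\{j:\xi\not\ge b_{j}\}|}{s-1}\ge1.
  \end{equation*}
  Indeed, the first term is at least $1$ if $\xi$ is $\hat1$ or some~$a_{i}$, and the second is at least $1$ otherwise.
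  Let $\kappa_{i}$ and $\mu_{j}$ be the channels that Theorem~\ref{thm:poset} assigns to $a_{i}$ and~$b_{j}$.  Then every
  $\nu$ satisfies
  \begin{equation}
    \label{eq:weighted}
    \frac1{r-1}\sum_{i=1}^{r}\delta_{k}(\kappa_{i},\nu)+\frac1{s-1}\sum_{j=1}^{s}\delta_{k}(\nu,\mu_{j})
    \ge1-\frac1k-4\tau.
  \end{equation}
  For $r=s=2$ this gives $D_{\bowtie}\ge1-1/k-4\tau$.  For $r=2$ it gives $D_{\wedge}\ge(1-1/s)(1-1/k-4\tau)$, and for
  $s=2$ it gives $D_{\vee}\ge(1-1/r)(1-1/k-4\tau)$.  Letting $\tau\to0$, and $s\to\infty$ or $r\to\infty$, shows that the
  trivial bound $1-1/k$ is the supremum in each case.  This proves~1).

  The lower bound in 2) also follows from~\eqref{eq:weighted} as $\tau\to0$.  For the upper bound, let
  $t=\big(\frac r{r-1}+\frac s{s-1}\big)^{-1}$.  Given any admissible channels, take the lottery that selects each
  $\kappa_{i}$ with probability $t/(r-1)$ and each $\mu_{j}$ with probability $t/(s-1)$.  Then
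  $\Pr(\xi\not\le a_{i})=\Pr(\xi\not\ge b_{j})=t$, and by~\eqref{eq:lottery} all $r+s$ deficiencies are at most
  $(1-1/k)\,t$.
\end{proof}

\end{document}
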